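# Column-Restricted Packing with Small Demands: Bounded Unit-Demand Gaps Tend to One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $\{0,1\}$ matrix whose unit-demand packing relaxation has integrality gap at most $\Gamma$, for all integer capacities and all nonnegative profits. Give each column a demand that is at most $\epsilon$ times every capacity it uses. Chekuri, Mydlarz and Shepherd bounded the resulting gap by $(1+O(\sqrt\epsilon))\Gamma$. We ask whether the factor $\Gamma$ must remain as $\epsilon\to0$, and show that it disappears. Some integral solution has a $1-O(\Gamma^2\sqrt{\epsilon\ln 2\Gamma})$ fraction of the LP value, whatever the size of $A$. The order $\sqrt\epsilon$ is best possible for every fixed $\Gamma\ge8$.

For fixed $\Gamma$, the rounding runs in randomized polynomial time, needs no algorithm for the unit-demand problem, and extends to monotone submodular profits. The gap is $1+O(\sqrt\epsilon)$ even if the unit-demand bound holds only with constant congestion. For any family of $\{0,1\}$ matrices, the worst unit-demand gap over capacities at least $B$ is either infinite for every $B$ or $1+O(1/\sqrt B)$ as $B\to\infty$.

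**Keywords:** packing integer program, integrality gap, small demands, randomized rounding, balanced matrix.

## 1 Introduction

Let $A$ be a $\{0,1\}$ matrix with $m$ rows and a set $V$ of $n$ columns. We identify a row with its support $R\subseteq V$. Each column $v$ has a *demand* $d_v>0$ and a *profit* $w_v\ge0$, and each row has a *capacity* $b_R$. The column-restricted packing problem of Kolliopoulos and Stein [12] asks for the best integral solution of

$$\max\Big\{wx:\ \sum_{v\in R}d_vx_v\le b_R\ \text{ for all } R,\quad x\in[0,1]^V\Big\}.\tag{LP}$$

The *unit gap* of $A$ is the supremum of the integrality gap of (LP) with $d=\mathbf 1$, over all integer $b\ge0$ and all $w\ge0$. An instance is *$\epsilon$-small* if $d_v\le\epsilon b_R$ whenever $v\in R$.

We study the following question. *Does a bound on the unit gap, with no other information about $A$, force the gap of $\epsilon$-small instances to tend to 1?* We first review what is known for small $\epsilon$.

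(1) *Arbitrary matrices:* Independent rounding [16] loses a fraction $O(\sqrt{\epsilon\log m})$ of the profit. With alterations, the dependence on $m$ can be replaced by a dependence on column sparsity [1, 5]. The unit gap controls neither parameter.

(2) *Bounded unit gap:* Chekuri, Mydlarz and Shepherd [4, Corollary 3.4] prove the bound $(1+O(\sqrt\epsilon))\Gamma$ when the unit gap is at most $\Gamma$. They motivate it by the expectation that the gap should approach 1, but the bound approaches $\Gamma$. Their method groups the demands and pays $\Gamma$ in each group. We know of no better limit under this hypothesis.

(3) *No loss with additive violation:* The same method gives $1+O(\sqrt\epsilon)$ if unit demands can be rounded with full profit and constant additive violation [4, Corollary 3.5]. This covers totally unimodular matrices and, by a theorem of Könemann, Parekh and Pritchard [13], multicommodity flow in a tree. The bounds on the unit gap for trees, 4 in [4] and recently $5/2$ in [10], were not known to imply this limit.

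(4) *Few small traces:* Ene, Har-Peled and Raichel [9] obtain ratios that improve with the minimum capacity when every submatrix has a near-linear number of distinct short rows. A bounded unit gap does not give this property. The edge-vertex incidence matrix of a complete bipartite graph has unit gap 1 and quadratically many rows of size two.

**Contribution of this paper:** The answer to the question is yes. Unless a parameter is declared fixed, constants in $O(\cdot)$ are absolute.

**Theorem 1.1** *Let $A$ be a $\{0,1\}$ matrix with unit gap at most $\Gamma$. Every $\epsilon$-small instance on $A$ has an integral solution whose profit is at least $1-O(\Gamma^2\sqrt{\epsilon\ln2\Gamma})$ times the optimum of (LP). For fixed $\Gamma$, a randomized polynomial time algorithm attains this profit in expectation.*

**Theorem 1.2** *Let $\Gamma\ge8$ and $0<\epsilon\le1/(8\Gamma)$. There is a $\{0,1\}$ matrix with unit gap at most $\Gamma$, and an $\epsilon$-small unit-demand instance on it, in which every integral solution has profit at most $1-\sqrt{\Gamma\epsilon}/48$ times the optimum of (LP).*

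Thus for each fixed $\Gamma\ge8$ the worst gap is $1+\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.

The hypothesis is used only to prove a structural statement, in Section 2. Each column receives a restricted collection of sets, called bins, and any subset of a row can be almost covered by a few disjoint bins belonging to its own columns. In Section 3 we round at random and let each column pay for the overload of its bins. This replaces the union bound over all rows. That section also treats submodular profits, congestion and balanced matrices. Section 4 proves Theorem 1.2 and shows that two natural weakenings of the hypothesis fail.

**Sources of the techniques:** Dvořák, Ossona de Mendez and Wu [8] use degree weights to turn density into large fractional chromatic number. Lemma 2.2 is in that spirit, and its use of a small random part of an independent set comes from the container method, as in [17]. The sampling in Lemma 2.4 follows Clarkson and Shor [7]. Rounding one bit at a time is classical [15], and repeated halving with a few exceptional elements underlies quasi-uniform sampling [18, 3]. The correlation argument for submodular profits follows [1, 6].

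## 2 Unit Demands: Covering Rows by Bins

A *trace* on $U\subseteq V$ is a set $R\cap U$, where $R$ is a row. We may assume that $A$ has a zero row, so the empty set is always a trace. For a function $g$ on the columns, $g(U)$ denotes $\sum_{v\in U}g_v$.

Let $r\ge2$ be an integer and let $0<\theta\le1$. Call $A$ *$(r,\theta)$-avoidable* if, for every $U\subseteq V$ and $w\ge0$, some $I\subseteq U$ with $w(I)\ge\theta w(U)$ contains no trace on $U$ of size exactly $r$. This is the only property of $A$ that we use.

**Lemma 2.1** *If the unit-demand gap of $A$ is at most $\Gamma$ for all $w\ge 0$ and all integer capacities that are at least an integer $B\ge1$, then $A$ is $(B+1,\frac1{2\Gamma})$-avoidable.*

**Proof:** Set the profits outside $U$ to zero. Give capacity $B$ to the rows with $|R\cap U|=B+1$, and $B+n$ to the others. The vector $\frac12\mathbf 1_U$ is feasible. Let $I$ be the part of an optimal integral solution that lies in $U$. ■

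From now on $A$ is $(r,\theta)$-avoidable and

$$s=\lceil4r/\theta\rceil\ge8.$$

The rows have VC-dimension at most $s$. Indeed, if every subset of $U$ is a trace, unit weights give $\theta|U|\le r-1$.

We use Haussler's packing theorem [11] in the following form. Let $0<\delta\le 1$, and consider a family of VC-dimension at most $s$ on at most $M$ points. If its members pairwise differ in at least $\delta M$ points, it has at most $(O(1)/\delta)^s$ members. In particular, any family of VC-dimension at most $s$ on these points is approximated to within $\delta M$ points by a subfamily of that size.

### 2.1 Traces of constant size

Put

$$p=\frac{s^{-2r}}{2s},\qquad \eta=(p/s)^4,\qquad q=\eta p/s.$$

Fix $X\subseteq V$, and let $\mathcal H$ consist of all $s$-subsets of traces on $X$ of size $2s$.

**Lemma 2.2** *Let $y\in\mathbf R_+^{\mathcal H}$ and $\lambda\in\mathbf R_+^X$ satisfy $\lambda(X)=1$ and $\sum_{e\ni u,v}y_e\le\lambda_v$ for all distinct $u,v\in X$. Then $\sum_ey_e<s^2q^{1-r}$.*

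**Proof:** Suppose that $\omega=\sum_ey_e\ge s^2q^{1-r}$. Let $w_v=\sum_{e\ni v}y_e$, so that $w(X)=s\omega$. Number the elements of $X$ as $1,\dots,k$ in nonincreasing order of $w$.

Form $U$ by taking each element of $X$ independently with probability $p$. Let $I=I(U)$ be given by avoidability for the weights $w$. Form $T\subseteq I$ by keeping each element with probability $\eta$, using a fresh independent coin for each element of $X$. Then

$$\mathbf E\,w(T)\ge\eta\theta ps\omega\ge4r\eta p\omega.$$

Each $e\in\mathcal H$ lies in a trace on $X$ of size $2s$. An $r$-subset of $e$ can lie in $I$ only if $U$ contains a further element of that trace. So it lies in $T$ with probability at most $(\eta p)^r\cdot2sp$. It follows that

$$\sum_ey_e\,\mathbf E\binom{|e\cap T|}{r}\le\omega\binom sr(\eta p)^rs^{-2r}<\omega q^r.\tag{1}$$

We contradict (1) by revealing $T$ one element at a time. Write $T_{<v}=T\cap\{1,\dots,v-1\}$, and define

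$$\pi_v=\Pr[v\in U\mid T_{<v}],\qquad\mu_v=\Pr[v\in T\mid T_{<v}],\qquad C=\{v:\mu_v\ge q\}.$$

Note that $\mu_v\le\eta\pi_v$, and that $T_{<v}$ determines whether $v\in C$.

*The set $C$ is heavy.* Let $\xi_v$ indicate $v\in U$. These indicators are independent, so for each $j$ their mutual informations satisfy

$$\sum_{v\le j}\mathrm I(\xi_v;T_{<v})\le\mathrm I(\xi_1,\dots,\xi_j;T_{<j})\le\mathrm H(T_{<j})\le j\eta\Big(1+\ln\frac1\eta\Big)\le2j\sqrt\eta.$$

Pinsker's inequality gives $\sum_{v\le j}\mathbf E(\pi_v-p)^2\le j\sqrt\eta$. Since $w$ is nonincreasing, it is a nonnegative combination of indicators of prefixes. Hence $\sum_vw_v\mathbf E(\pi_v-p)^2\le\sqrt\eta\,w(X)$, and by Cauchy–Schwarz,

$$\sum_vw_v\mathbf E|\pi_v-p|\le\eta^{1/4}s\omega=p\omega.$$

We always have $\mu_v\le q+\eta p\mathbf 1_C(v)+\eta|\pi_v-p|$. Multiplying by $w_v$, summing and taking expectations gives

$$4r\eta p\omega\le\eta p\omega+\eta p\,\mathbf E\,w(C)+\eta p\omega.$$

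In particular, $\mathbf E\,w(C)\ge(r+1)\omega$.

*Many $r$-sets lie in $T$.* For $e\in\mathcal H$ and $1\le v\le k+1$, let $M_e(v)$ be the product of $\mathbf 1_T(u)/\mu_u$ over the first $r-1$ elements $u<v$ of $e\cap C$, or over all such elements if there are fewer. As $v$ increases, this is a nonnegative martingale with mean 1, bounded by $q^{1-r}$.

Let $S_v=\sum_{e\ni v}y_eM_e(v)$, which has mean $w_v$. If $e\cap e'=\{v\}$, the martingales $M_e$ and $M_{e'}$ never move at the same step before $v$, so $\mathbf E[M_e(v)M_{e'}(v)]=1$. For any other pair through $v$, this expectation is at most $q^{1-r}$. Thus

$$\operatorname{Var}S_v\le q^{1-r}\sum_{e\ni v}y_e\sum_{u\in e\setminus\{v\}}\ \sum_{e'\ni u,v}y_{e'}\le q^{1-r}s\lambda_vw_v.$$

By Cauchy–Schwarz, $\sum_v\mathbf E|S_v-w_v|\le\sqrt{q^{1-r}s^2\omega}\le\omega$. Therefore

$$\sum_ey_e\,\mathbf E\sum_{v\in e\cap C}M_e(v)=\mathbf E\sum_{v\in C}S_v\ge\mathbf E\,w(C)-\omega\ge r\omega.\tag{2}$$

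The $i$th element of $e\cap C$, taken to be $k+1$ if it does not exist, is a stopping time. By optional stopping, the first $r-1$ elements of the sets $e\cap C$ contribute at most $(r-1)\omega$ to (2). The other terms contribute at least $\omega$.

Call $(e,v)$ *ready* if $v\in e\cap C$ and $|e\cap T_{<v}|\ge r-1$. Each of the other nonzero terms comes from a ready pair and is at most $q^{1-r}$. So the expected $y$-weight of the ready pairs is at least $q^{r-1}\omega$.

Readiness is determined by $T_{<v}$, and given readiness, $v\in T$ with probability at least $q$. In that case $v$ is the last element of an $r$-subset of $e\cap T$. The left side of (1) is therefore at least $q^r\omega$, a contradiction. ■

Let $D=s^4q^{1-r}$, and note that $\ln D=O(r^2\ln s)$.

**Corollary 2.3** *For every $X\subseteq V$ there is a digraph $G_X$ on $X$, with out-degrees at most $D$, in which every trace of size $2s$ spans more than $s$ arcs.*

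**Proof:** Take a variable $z_{vu}\ge0$ for each ordered pair of distinct elements. Minimize $\max_v\sum_uz_{vu}$ subject to $\sum_{v,u\in e}z_{vu}\ge1$ for all $e\in\mathcal H$. The dual maximizes $\sum_ey_e$ under the constraints of Lemma 2.2, so the optimum is less than $s^2q^{1-r}$.

Include the arc $(v,u)$ when $z_{vu}\ge1/s^2$. The out-degrees are at most $D$, and every $e\in\mathcal H$ spans an arc. If a trace of size $2s$ spanned at most $s$ arcs, deleting one end of each would leave at least $s$ elements spanning none. ■

### 2.2 Traces of arbitrary size

Fix $X\subseteq V$ and a real $N\ge64s^2$. Let $\mathcal Y$ be the family of traces on $X$ of size at most $N$. The point of the next lemma is that its bound depends on neither $N$ nor $|X|$.

**Lemma 2.4** *For each $\rho\in(0,1]$ there are nonempty lists $\mathcal L_\rho(v)\subseteq\mathcal Y$, $v\in X$, with $\ln|\mathcal L_\rho(v)|=O(rs^2\ln(s/\rho))$ and the following property. If $Z\subseteq Y\in\mathcal Y$ and $|Z|\ge\max\{\rho N,2s\}$, then there are $v\in Z$ and $Y'\in\mathcal L_\rho(v)$ with $|Y'\cap Z|\ge|Z|/(20s)$.*

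**Proof:** Form $U\subseteq X$ by independent sampling with probability $1/N$, and let

$$a_{vu}=\Pr[(v,u)\in G_U\mid u,v\in U].$$

The out-degree bound gives $\sum_ua_{vu}\le DN$. Put $\tau=(\frac{\rho}{2s})^{2s}$ and $J(v)=\{u:a_{vu}\ge\tau\}$, so that $|J(v)|\le DN/\tau$.

Let $\mathcal L_\rho(v)$ be a maximal subfamily of $\mathcal Y$ whose members pairwise differ in more than $\rho N/(20s)$ elements of $J(v)$. By Haussler's theorem its size is at most $(O(1)sD/(\tau\rho))^s$, which gives the stated bound.

Now take $Z\subseteq Y$ as in the statement, and let $k=|Z|$. Let $E$ be the event that $U\cap Y$ is a $2s$-subset of $Z$. For distinct $u,v\in Z$,

$$\Pr[E\mid u,v\in U]=\binom{k-2}{2s-2}N^{-(2s-2)}\Big(1-\frac1N\Big)^{|Y|-2s}\ge\frac13\Big(\frac\rho{2s}\Big)^{2s-2}\ge8s\tau.\tag{3}$$

Let $a'_{vu}=\Pr[(v,u)\in G_U\mid E,\ u,v\in U]$. Given $E$, the set $U\cap Y$ is a uniform $2s$-subset of $Z$, and it spans more than $s$ arcs. So the average of $a'_{vu}$ over ordered pairs in $Z$ is at least $1/(4s)$.

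Choose $v\in Z$ for which the average over $u$ is at least $1/(4s)$. At least $(k-1)/(8s)\ge k/(10s)$ elements $u\in Z$ then have $a'_{vu}\ge1/(8s)$. By (3), all of them belong to $J(v)$.

By maximality, some $Y'\in\mathcal L_\rho(v)$ differs from $Y$ in at most $\rho N/(20s)\le k/(20s)$ elements of $J(v)$. This $Y'$ contains at least $k/(20s)$ elements of $Z$. ■

**Bins:** Put $\rho_t=(1-\frac1{40s})^t$. Let $L=O(s\ln N)$ be the least integer $t$ with $\rho_t<N^{-1/2}$. For $0\le t<L$, a *bin of order $t$ at $v$* is a set

$$(Y'\cap Y_0)\setminus(Y_1\cup\dots\cup Y_t),\qquad Y'\in\mathcal L_{\rho_t/4}(v),\quad Y_0,\dots,Y_t\in\mathcal Y.$$

The empty set is a bin of every order.

Let $0<\delta\le 1$. For each choice of $Y'$, use Haussler's theorem to approximate each $Y_i\cap Y'$ to within $\delta N/(t+1)$ elements. This approximates every bin of order $t$ at $v$ to within $\delta N$ elements by one of at most

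$$|\mathcal L_{\rho_t/4}(v)|\cdot\big(O(1)(t+1)/\delta\big)^{s(t+1)}\tag{4}$$

bins. Taking $\delta=1/(2N)$ shows that there are $\exp(O(rs^2\ln^2N))$ bins at $v$ altogether.

**Lemma 2.5** *Let $Z\subseteq Y\in\mathcal Y$, and let $g_0,\dots,g_{L-1}$ be nonnegative functions on $X$. There are disjoint sets $P_t\subseteq Y$, indexed by some of the values $t<L$, that cover all but at most $\sqrt N$ elements of $Z$. Each $P_t$ is a bin of order $t$ at some $v_t\in Z$, and*

$$|P_t\cap Z|\le\rho_tN,\qquad g_t(v_t)\le\frac{4g_t(Z)}{\rho_tN}.$$

**Proof:** We select at most one list member at each step $t=0,\dots,L-1$. Let $Z_t$ be the part of $Z$ outside the members selected before step $t$. We maintain $|Z_t|\le\rho_tN$.

If $|Z_t|\le\rho_{t+1}N$, skip the step. Otherwise $|Z_t|\ge\rho_tN/2$. Let $Z'$ consist of the $\lceil|Z_t|/2\rceil$ elements of $Z_t$ with the smallest values of $g_t$. Then $|Z'|\ge\rho_tN/4\ge\sqrt N/4\ge2s$.

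Lemma 2.4 gives $v_t\in Z'$ and $Y'\in\mathcal L_{\rho_t/4}(v_t)$ containing at least $|Z_t|/(40s)$ elements of $Z_t$. Select $Y'$, which maintains the invariant. Let $P_t$ be $Y'\cap Y$ with the previously selected members removed.

We have $P_t\cap Z\subseteq Z_t$. At least half of $Z_t$ has $g_t$-value at least $g_t(v_t)$, which gives the second inequality. Finally, $|Z_L|\le\rho_LN<\sqrt N$. ■

## 3 Packing Problems with Small Demands

Let $f:2^V\to\mathbf R_+$ be monotone and submodular, with $f(\emptyset)=0$. Its multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. For linear profits, $F(x)=wx$. Put

$$\kappa=s\sqrt{r\ln s},\qquad K=\kappa s.$$

**Theorem 3.1** *Let $A$ be an $(r,\theta)$-avoidable $\{0,1\}$ matrix, and let $x$ be feasible for an $\epsilon$-small instance on $A$. There is a random feasible set $S$ such that, for every $f$ as above,*

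$$\mathbf Ef(S)\ge(1-O(K\sqrt\epsilon))F(x).$$

*For fixed $r$ and $\theta$, such a set can be sampled in polynomial time.*

Theorem 1.1 follows by Lemma 2.1 with $B=1$, which gives $r=2$ and $s=\lceil16\Gamma\rceil$.

We first round a single bit. We need Dudley's inequality with its tail bound [19, Section 8.1], in the following form. Let $\mathcal A$ be a finite set of vectors of Euclidean norm at most $a$, with $0\in\mathcal A$. Suppose that $\mathcal N(\gamma)$ balls of radius $\gamma a$ cover $\mathcal A$. Then, for independent uniform signs $\sigma$,

$$\Big(\mathbf E\big(\max_{g\in\mathcal A}\langle\sigma,g\rangle\big)^4\Big)^{1/4}=O(a)\Big(1+\int_0^1\sqrt{\ln\mathcal N(\gamma)}\,d\gamma\Big).$$

**Lemma 3.2** *Let $X\subseteq V$, $d\in[1,2]^X$ and $N\ge K^2$. Let $\sigma\in\{-1,1\}^X$ be uniform, and put $X^+=\{v:\sigma_v=1\}$. There is a random set $Q\subseteq X$ with the following properties.*

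*(a) Every trace $Y$ on $X$ of size at most $N$ satisfies $2d((Y\cap X^+)\setminus Q)-d(Y)\le O(K\sqrt N)$.*

*(b) For each $v$, $\Pr[v\in Q\mid\sigma]\le\psi_v(\sigma)$, where $\psi_v$ is nondecreasing and $\mathbf E\psi_v=O(K/\sqrt N)$.*

**Proof:** Since $N\ge s^4\ge64s^2$, the bins of Section 2.2 are defined. We first find a fractional correction and then round it.

*The fractional correction.* Let $W_t(v)\ge0$ be the maximum of $\sum_{u\in P}d_u\sigma_u$ over the bins $P$ of order $t$ at $v$ with $|P|\le3\rho_tN$. It is a nondecreasing function of $\sigma$.

Apply Dudley's inequality with $a=2\sqrt{3\rho_tN}$. Write $j_t=1+t/s$, so that $t+1\le sj_t$ and $\ln(1/\rho_t)=O(j_t)$. By (4) with $\delta=\gamma^2\rho_t$,

$$\ln\mathcal N(\gamma)=O\big(\kappa^2j_t^2(1+\ln(1/\gamma))\big).$$

Hence $\mathbf E\,W_t(v)^4=O(\kappa^4j_t^4\rho_t^2N^2)$. Define

$$\alpha_t=\kappa\rho_t^{1/4}\sqrt N,\qquad\varphi_v=\sum_{t<L}\frac{4W_t(v)^4}{\alpha_t^3\rho_tN}.$$

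Since $\sum_tj_t^4\rho_t^{1/4}=O(s)$, we have

$$\sum_t\alpha_t=O(K\sqrt N),\qquad\mathbf E\varphi_v=O(K/\sqrt N).$$

Let $X'=\{v\in X^+:\varphi_v<1\}$. Fix $Y\in\mathcal Y$, put $Z=Y\cap X'$, and apply Lemma 2.5 with $g_t=W_t^4$. The bins are disjoint subsets of $Y$, so

$$2d(Z)-d(Y)\le4\sqrt N+\sum_t\big(d(P_t\cap Z)-d(P_t\setminus Z)\big).$$

If $|P_t|>3\rho_tN$, the corresponding term is negative, because $|P_t\cap Z|\le\rho_tN$. Otherwise, as $Z\subseteq X^+$, the term is at most

$$W_t(v_t)\le\alpha_t+\frac{W_t(v_t)^4}{\alpha_t^3}\le\alpha_t+\sum_{u\in Z}\frac{4W_t(u)^4}{\alpha_t^3\rho_tN}.$$

Summing over $t$ gives

$$2d(Z)-d(Y)\le\varphi(Z)+O(K\sqrt N).\tag{5}$$

*Rounding the correction.* Given $\sigma$, mark each $v\in X$ independently with probability $\min\{1,\varphi_v\}$. For a bin $P$, let $\nu(P)$ count the marked elements of $P\cap X'$. Since $\mathbf E[e^{-\nu(P)}\mid\sigma]\le e^{-\varphi(P\cap X')/2}$, the event

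$$\nu(P)<\tfrac12\varphi(P\cap X')-\Lambda$$

has conditional probability at most $e^{-\Lambda}$. Call $P$ *deficient* if this event occurs. By the count of bins, we may choose $\Lambda=O(rs^2\ln^2N)$ so that each $v$ has a deficient bin with conditional probability at most $1/N$.

Let $Q$ consist of the marked columns and the columns with a deficient bin. Then (b) holds with $\psi_v=\varphi_v+1/N$.

For (a), every column with $\varphi_v\ge1$ is marked, so $(Y\cap X^+)\setminus Q=Z\setminus Q$. Apply Lemma 2.5 to $Z\setminus Q$ with all $g_t=0$. None of the resulting bins is deficient. Outside these bins, all but $\sqrt N$ elements of $Z$ lie in $Q$, and each has $\varphi_v<1$. Hence

$$|Z\cap Q|\ge\tfrac12\varphi(Z)-L\Lambda-\sqrt N.$$

Here $L\Lambda=O(rs^3\ln^3N)=O(K\sqrt N)$, because $s\sqrt r\le s^{3/2}\le N^{3/8}$. Each element of $Z\cap Q$ has demand at least 1, so (a) follows from (5). ■

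If $N>n^2$, then (a) is trivial, and we take $Q=\emptyset$.

**Proof of Theorem 3.1:** Let $\beta=c_0K\sqrt\epsilon$ for a large absolute constant $c_0$. We may assume $\beta<1$, since otherwise $S=\emptyset$ suffices. In particular, $1/\epsilon\ge K^2$.

Write $x_{<v}$ for $x$ with the coordinates from $v$ onward set to zero, in a fixed order of $V$. Then

$$F(x)=\sum_vx_v\,\partial_vF(x_{<v}),\tag{6}$$

and each $\partial_vF$ is nonnegative and nonincreasing. Replace $x$ by a dyadic vector between $(1-\epsilon)(1-\beta)x$ and $(1-\beta)x$. By (6), this retains a $(1-\epsilon)(1-\beta)$ fraction of $F(x)$.

We perform rounds $k=k_0,k_0-1,\dots,1$. At the start of round $k$, all coordinates are multiples of $2^{-k}$. Give independent uniform signs $\sigma_v$ to the columns whose values are odd multiples. For each integer $j$, let $X_j$ consist of those signed columns with $2^j\le d_v<2^{j+1}$.

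Apply Lemma 3.2 to each $X_j$, with these signs and the demands $d/2^j$, once for each $N=2^i/\epsilon$ with $i\ge k$. Let $Q$ be the union of the resulting sets. Add $2^{-k}$ to each signed column outside $Q$ with $\sigma_v=1$, and subtract $2^{-k}$ from the other signed columns. The new vector $x'$ lies in $[0,1]^V$, and its coordinates are multiples of $2^{1-k}$. After round 1 we have the indicator vector of a set $S$.

*Feasibility.* Suppose that row $R$ has load at most $b_R$ at the start of round $k$. If $R\cap X_j$ is nonempty, then $2^j\le\epsilon b_R$ and $|R\cap X_j|\le2^{k-j}b_R$. Since $2^{k-j}b_R\ge2^k/\epsilon$, one of our values of $N$ lies between $2^{k-j}b_R$ and twice that number. By Lemma 3.2(a), the load increases by at most

$$\sum_{j:\,2^j\le\epsilon b_R}2^{j-k}\,O\big(K\sqrt{2^{k-j}b_R}\big)=O(K\sqrt\epsilon\,2^{-k/2})\,b_R.$$

For large $c_0$, these bounds sum over $k$ to at most $\beta b_R$. By induction the load never exceeds $b_R$.

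*Profit.* Condition on the vector $x$ at the start of round $k$. Summing Lemma 3.2(b) over $N$ gives $\Pr[v\in Q\mid\sigma]\le\Psi_v(\sigma)$, where $\Psi_v$ is nondecreasing and $\mathbf E\Psi_v=O(K\sqrt\epsilon\,2^{-k/2})$.

Let $x''=x+2^{-k}\sigma$, with $\sigma$ zero on unsigned columns. By multilinearity, $\mathbf EF(x'')=F(x)$. Put $h_v=x''_v\,\partial_vF(x''_{<v})$. We have $x'\le x''$, with equality outside $Q$, so (6) gives

$$F(x')\ge\sum_{v\notin Q}h_v=F(x'')-\sum_{v\in Q}h_v.$$

Given $\sigma_v$, the function $h_v$ is nonincreasing in the other signs, while $\Psi_v$ is nondecreasing. By Harris's correlation inequality,

$$\mathbf E[\Psi_vh_v\mid\sigma_v]\le\mathbf E[\Psi_v\mid\sigma_v]\,\mathbf E[h_v\mid\sigma_v]\le2\,\mathbf E[\Psi_v]\,\mathbf E[h_v\mid\sigma_v].$$

Thus $\mathbf EF(x')\ge(1-O(K\sqrt\epsilon\,2^{-k/2}))F(x)$. Multiplying over the rounds proves the bound. The running time is established next. ■

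**Algorithmic aspects:** The algorithm of [4] calls a rounding oracle for the unit-demand problem. Here the sets $I(U)$ occur only in the proof of Lemma 2.2 and are never computed.

Fix $r$ and $\theta$, and let the input be rational. We may assume $\epsilon>1/n$, since otherwise all columns fit together. There are polynomially many rounds, and only the values $N\le n^2$ need attention. Three steps require comment.

1. The digraph $G_U$ comes from a linear program of polynomial size, which we solve by a fixed deterministic algorithm.

2. The thresholds $\tau$ are inverse polynomial. We estimate all the $a_{vu}$ to within $\tau/3$ by sampling, and keep those $u$ whose estimate is at least $2\tau/3$. The resulting set contains $J(v)$ and has size at most $3DN/\tau$, which suffices. The lists are then built greedily. We make the total failure probability of the estimates at most $\epsilon$, and return the empty set if the final set is infeasible.

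3. The bins need not be enumerated. Keep lower estimates of the $W_t(v)$, initially zero, and use them in place of the true values to run Lemma 2.5 for every $Y$. If this produces a bin of size at most $3\rho_tN$ whose signed demand exceeds the relevant estimate by more than 1, raise the estimate to that value and repeat. Since $W_t(v)\le2n$, there are polynomially many updates. At termination, (5) holds for the estimated $\varphi$, with a harmless extra term $L$. The estimates never exceed the true values, so (b) is preserved. Likewise, start $Q$ with the marked columns, and add a column only when one of the coverings used for (a) produces a deficient bin at it. This happens at most $n$ times.

We now give three corollaries. The first shows that congestion in the hypothesis can be removed along with the factor $\Gamma$.

**Corollary 3.3** *Fix $\Gamma,\alpha\ge1$ and $c\ge0$. Let $A$ be a $\{0,1\}$ matrix. Suppose that for all integer $b\ge0$ and all $w\ge0$, some $z\in\{0,1\}^V$ satisfies $Az\le\alpha b+c\mathbf 1$ and has at least $1/\Gamma$ of the unit-demand LP value for $b$. Then every $\epsilon$-small instance on $A$ has a feasible integral solution with a $1-O(\sqrt\epsilon)$ fraction of the LP value.*

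**Proof:** Let $r=\lfloor\alpha+c\rfloor+1$. Argue as in Lemma 2.1, with the vector $\frac1r\mathbf 1_U$ and capacity 1 on the rows with $|R\cap U|=r$. This shows that $A$ is $(r,\frac1{r\Gamma})$-avoidable. ■

**Corollary 3.4** *Fix a family of $\{0,1\}$ matrices. Let $g(B)$ be the supremum of their unit-demand gaps over all $w\ge0$ and all integer capacities at least $B$. Either $g(B)=\infty$ for all $B$, or $g(B)=1+O(1/\sqrt B)$ as $B\to\infty$.*

**Proof:** If some $g(B_0)$ is finite, apply Lemma 2.1 with $B_0$, and then Theorem 3.1 with $\epsilon=1/B$. ■

A $\{0,1\}$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. Totally unimodular $\{0,1\}$ matrices are balanced.

**Corollary 3.5** *Suppose that the rows of $A$ are given as $\ell$ blocks, each forming a balanced matrix. On $\epsilon$-small instances, randomized polynomial time algorithms obtain in expectation a $1-O(\ell\sqrt\epsilon)$ fraction of the LP value for linear profits, and a $1-1/e-O(\ell\sqrt\epsilon)$ fraction of the optimum for monotone submodular profits given by a value oracle.*

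**Proof:** In a balanced matrix, the traces of size two on any $U$ form a bipartite graph, since an odd cycle would give a forbidden submatrix. Taking the heavier side shows that each block is $(2,\frac12)$-avoidable.

In the proof of Theorem 3.1, apply Lemma 3.2 to every block with the same signs, and take the union of the sets $Q$. This multiplies the bound on $\mathbf E\Psi_v$ by $\ell$. For submodular profits, start from the continuous greedy solution [2], whose multilinear value is at least $1-1/e-1/n$ times the optimum. ■

## 4 Lower Bounds

### 4.1 A packing problem on a tree

In the following construction, the decision on a node is made before a random path reveals which rows will count it. The binary case is related to the tree matrices that Kunisky [14] uses for discrepancy lower bounds.

**Proof of Theorem 1.2:** Put $k=\lfloor\Gamma/8\rfloor$ and $h=\lceil8/\epsilon\rceil$. Then $h\ge512k$ and $k/h\ge\Gamma\epsilon/144$.

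Take the complete $2k$-ary tree of depth $h$. Label the edges from each internal node to its children by the pairs $(i,\zeta)\in\{1,\dots,k\}\times\{-1,1\}$. The columns are the internal nodes. There is a row for each leaf and each $\tau\in\{-1,1\}^k$. It consists of the nodes that the path from the root to this leaf exits by an edge labelled $(i,\tau_i)$ for some $i$.

*The unit gap is at most $8k$.* Let $x$ be feasible for integer capacities $b$. Sample each node $v$ independently with probability $x_v/(4k)$. The proper ancestors of $v$ fall into $2k$ classes, according to the label of the edge leading toward $v$. Keep a sampled node $v$ if each of its classes $C$ contains at most $x(C)$ sampled nodes. By Markov's inequality, each class fails with probability at most $1/(4k)$, independently of whether $v$ is sampled. So $v$ is kept with probability at least $x_v/(8k)$.

Let $v$ be the deepest kept node of a row $R$. The part of $R$ above $v$ is a union of classes of $v$. It therefore contains at most $x(R)-x_v<b_R$ kept nodes. As $b_R$ is an integer, the kept set is feasible.

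*The instance.* Let $w_v=(2k)^{-\mathrm{depth}(v)}$ and $b_R=\lceil\frac12\max\{|R|,h/4\}\rceil\ge1/\epsilon$. The vector $\frac12\mathbf 1$ is feasible and has profit $h/2$.

Let $z$ be a feasible integral solution. Follow a uniformly random path $v_1,\dots,v_h$ from the root, leaving $v_t$ by the label $(i_t,\zeta_t)$. Put $a_t=2z_{v_t}-1$, so that $wz=\frac12(h+\mathbf E\sum_ta_t)$. Define

$$Y_i=\sum_{t:\,i_t=i}a_t\zeta_t,\qquad W=\sum_i|Y_i|,\qquad W'=\sum_i\Big|\sum_{t:\,i_t=i}\zeta_t\Big|.$$

The sign $a_t$ is determined before the label $(i_t,\zeta_t)$ is drawn, so the pairs $(i_t,a_t\zeta_t)$ are independent and uniform. Hence $\mathbf EY_i^2=h/k$ and $\mathbf EY_i^4\le4(h/k)^2$. Hölder's inequality gives $\mathbf E|Y_i|\ge\frac12\sqrt{h/k}$, and so $\mathbf EW\ge\frac12\sqrt{kh}$. By Cauchy–Schwarz, $\mathbf E[W'^2]\le kh$.

Choose $\tau$ with $\tau_iY_i=|Y_i|$ for each $i$, and let $R$ be the row given by $\tau$ and the leaf reached. The indicator of $v_t\in R$ is $\frac12(1+\zeta_t\tau_{i_t})$. Thus

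$$2z(R)-|R|=\frac12\Big(\sum_ta_t+W\Big),\qquad|R|\ge\frac{h-W'}2.$$

Feasibility gives

$$2z(R)-|R|\le2+\max\Big\{0,\frac h4-|R|\Big\}\le2+\max\Big\{0,\frac{W'}2-\frac h4\Big\}\le2+\frac{W'^2}{4h}.$$

Taking expectations,

$$\mathbf E\sum_ta_t\le4+\frac k2-\frac12\sqrt{kh}\le-\frac14\sqrt{kh}.$$

Therefore $wz\le\frac h2(1-\frac14\sqrt{k/h})\le\frac h2(1-\sqrt{\Gamma\epsilon}/48)$. ■

### 4.2 Two weaker hypotheses

**Uniform capacities:** It is not enough to bound the gap when all capacities are equal. Let $n$ be even, and take all $n/2$-subsets as rows. With common capacity $B$, every fractional solution has $x(V)\le2B$, and any $B$ columns are feasible. So the gap is at most 2 for all profits. For unit profits it equals 2 whenever $1\le B<n/2$, however large $B$ is.

**Nonnegative matrices:** The constant-factor transfer theorem of [4] extends to nonnegative integer matrices, with each capacity at least the largest entry of its row. Theorem 1.1 fails already for entries in $\{1,2\}$. Take all rows with $B+1$ twos and with ones elsewhere. Every fractional solution has $x(V)\le b_{\min}$, and any $\lfloor b_{\min}/2\rfloor$ columns are feasible, so the gap is at most 3. With all capacities $2B$ and unit profits, the integral optimum is $B$. The fractional optimum is at least $2Bn/(n+B+1)$, which tends to $2B$ as $n$ grows.

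## 5 Conclusions

For each fixed $\Gamma\ge8$, the worst relative loss on $\epsilon$-small instances has order $\sqrt\epsilon$. Its dependence on $\Gamma$ remains open: the coefficient lies between $\Omega(\sqrt\Gamma)$ and $O(\Gamma^2\sqrt{\log\Gamma})$. We expect the lower bound to be closer to the truth.

Our hypothesis concerns all nonnegative profit vectors, since Lemma 2.2 chooses its own weights. The results of [4] apply to any closed collection of profit vectors, and also to path formulations in which profits belong to commodities. It would be interesting to know for which of these settings a bounded unit-demand gap forces the gap for small demands to tend to 1.
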